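# Low-Noise MDPs Can Be Solved to Constant Bellman Error in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prioritized sweeping tries to give stochastic planning the advantage that Dijkstra's algorithm has over value iteration: a cost that does not scale with the horizon. We prove that this advantage survives noise. Consider a discounted Markov decision process (MDP) with rewards in $[0,1]$, $N$ nonzero transition probabilities, and horizon $H=1/(1-\gamma)$. We give a deterministic algorithm that brings the Bellman error down to $\epsilon$ in every state, and hence finds a $2\epsilon H$-optimal policy, in time

$$N^{1+o(1)}\cdot\frac{1+\nu_\epsilon}{\epsilon}\cdot\operatorname{polylog}(H/\epsilon).$$

The *noise* $\nu_\epsilon$ is at most the largest difference in value between two outcomes of one action, taken over all value functions with Bellman error at most $\epsilon$. It is bounded by a constant in slippery mazes of any size and shape, with arbitrary rewards. Given a noise bound for the optimal value function alone, the algorithm still computes that function to within $\epsilon H$. The algorithm uses minimum-cost flows in place of a priority queue. For unit-cost shortest-path problems with bounded noise, we also show that a priority queue and logarithmically many backups per state suffice.

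**Keywords:** prioritized sweeping, convergence rate, decision-theoretic planning, minimum-cost flow, Markov decision process.

## 1 Introduction

Value iteration moves information one transition per sweep, so its cost is roughly the size of the model times the horizon. Prioritized sweeping (Moore & Atkeson, 1993) and its descendants (McMahan & Gordon, 2005; Wingate & Seppi, 2005) try to avoid this product by ordering their backups well. Li and Littman (2008) proved that the main variants converge, under mild conditions, and left the rate open.

For deterministic shortest paths, Dijkstra's algorithm removes the horizon altogether. This extends to stochastic problems in which *every* outcome of an optimal action makes progress (Tsitsiklis, 1995; Vladimirsky, 2008). The condition fails as soon as a robot in a maze can slip backwards, and one then falls back on general bounds.

With $N$ nonzero transition probabilities and horizon $H$, value iteration takes time $\tilde O(NH)$. Variance reduction gives $\tilde O(N+|S||A|H^2)$ (Jin, Karmarkar, Sidford, & Wang, 2024), and interior-point methods give $\tilde O(|S|^2|A|+|S|^{2.5})$ (van den Brand et al., 2021). Graur, Sidford, and Tu (2026) summarize further trade-offs. In a bounded-degree maze with $n$ states and $H=n$, all of these bounds are at least quadratic in $n$.

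We show that, up to subpolynomial factors and a factor $1/\epsilon$, the horizon can be replaced by the *noise*: how much the outcome of a single action can matter to an approximate solution of the Bellman equation. No ordering of the states, symmetry of the transitions, or mixing condition is assumed. In a slippery maze, constant Bellman error is reached in time $n^{1+o(1)}$ for every polynomial horizon. To the best of our knowledge, no almost-linear bound was known for this class. Similar measures of noise are known to govern how much *data* a learner needs (Maillard, Mann, & Mannor, 2014; Zanette & Brunskill, 2019). Here they bound the *computation*.

The noise can be of order $H$, and we claim no improvement in that case. The main algorithm also relies on minimum-cost flow algorithms that are at present of theoretical interest only.

Section 2 defines the noise and explains why reordering backups cannot suffice in general. Section 3 proves a convergence lemma that holds in every MDP and derives the main result, Theorem 1, from it. Section 4 treats average reward and returns to prioritized sweeping for shortest-path problems.

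## 2 Preliminaries

Let $M=\langle S,A,T,R,\gamma\rangle$ be a finite MDP with $n$ states, rewards in $[0,1]$, and $H=1/(1-\gamma)$. The input lists its $N\ge n|A|$ nonzero transition probabilities. For a pair $z=(s,a)$, the *outcomes* of $z$ are the $d_z$ states $s'$ with $T(s'|z)>0$, and $T_zV=\sum_{s'}T(s'|z)V(s')$. The Bellman errors are

$$E^a(s;V)=R(z)+\gamma T_zV-V(s),\qquad E(s;V)=\max_aE^a(s;V).$$

We use two standard facts (Puterman, 1994):

$$E(\cdot;V)\le E(\cdot;W)\ \Longrightarrow\ V\ge W,\qquad E(s;V+cH)=E(s;V)-c.\tag{1}$$

Throughout, $0<\epsilon\le1$. Call $V$ an *$\epsilon$-solution* if $|E(s;V)|\le\epsilon$ for all $s$. An $\epsilon$-solution is within $\epsilon H$ of the optimal value function $V^*$, and its greedy policy is $2\epsilon H$-optimal from every state. Since values lie in $[0,H]$, $\epsilon$ is a relative accuracy.

Arithmetic operations, including rounding, $\exp$ and $\ln$, have unit cost. We rely on the following theorem, first proved with randomization by Chen et al. (2022).

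**Flow Theorem** (van den Brand et al., 2023). *Consider a directed graph with $m$ arcs whose capacities, demands and costs are integers of absolute value at most $\Gamma$, where $\Gamma\ge2$. An exact minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log^2\Gamma$.*

### 2.1 The Noise of an MDP

For $W:S\to\mathbb R$, define

$$\nu(W)=\max_{z}\ \max_{s':\,T(s'|z)>0}\ \frac{|W(s')-T_zW|}{1+1/(d_zT(s'|z))}.$$

The denominator lets an unlikely outcome deviate further than a likely one. Put

$$\nu_0=\nu(V^*),\qquad \nu_\epsilon=\max\{\nu(W): W\text{ is an }\epsilon\text{-solution}\}.$$

Let $\operatorname{dist}(s,s')$ be the least expected time in which a policy can reach $s'$ from $s$. The *local diameter* $D$ is the maximum of $\operatorname{dist}(s',s'')$ over outcomes $s',s''$ of the same pair. Bourel, Maillard, and Talebi (2020) use a closely related quantity in regret bounds. Deterministic MDPs have $D=0$.

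**Lemma 1.** *If $\sigma_z(W)$ is the standard deviation of $W$ under $T(\cdot|z)$, then $\nu(W)\le\frac12\max_z\sqrt{d_z}\,\sigma_z(W)$. Every $\epsilon$-solution $W$ satisfies $W(s'')-W(s')\le3\operatorname{dist}(s',s'')$ for all states $s',s''$. Finally, $\nu_\epsilon\le3\min\{D,H\}$.*

*Proof.* The first claim follows from $1+1/u\ge2/\sqrt u$ and $\sqrt{T(s'|z)}\,|W(s')-T_zW|\le\sigma_z(W)$.

An $\epsilon$-solution takes values in $[-H,2H]$, so $\nu_\epsilon\le3H$. It also satisfies

$$T_zW-W(s)=E^a(s;W)-R(z)+(1-\gamma)T_zW\le3.$$

Thus $W(s_t)-3t$ is a supermartingale under every policy. Stopping it at $s''$ gives the second claim, which implies $\nu_\epsilon\le3D$. □

### 2.2 Can the Horizon Be Removed?

Small noise is compatible with a long horizon and with a substantial probability of moving the wrong way.

**Example 1.** *A slippery maze is a connected undirected graph of bounded degree. Each action aims at a neighbor of the current vertex, and every neighbor can be aimed at. The action succeeds with probability at least $2/3$. Otherwise the agent stays put or moves to another neighbor, with arbitrary probabilities. Rewards in $[0,1]$ are arbitrary.*

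*Aiming along shortest paths reduces the graph distance to a target by at least $1/3$ per step in expectation. Two outcomes of an action are at graph distance at most $2$. Hence $D\le6$ and $\nu_\epsilon\le18$, although the diameter may be of order $n$.*

The two measures of noise can differ.

**Example 2.** *Let one state flip a fair coin between two absorbing states with equal rewards. Then $\nu_0=0$. An $\epsilon$-solution may err by $\epsilon H$ in opposite directions at the absorbing states, so $\nu_\epsilon\ge\epsilon H/2$.*

Even without noise, no priority rule removes the horizon in all MDPs.

**Example 3.** *Let every state be absorbing with reward $1$, and start from $V=0$. After $t$ backups of a state, its Bellman error is $\gamma^t\ge1-t/H$. Every order therefore needs at least $H/2$ backups per state to reach a $\frac12$-solution.*

We need an operation that can move the values of a whole region a long way at once. A minimum-cost flow computation provides one, because its dual optimizes over constraints on differences $V(s')-V(s)$. It does not handle averages over outcomes. However, if differences across transitions can be confined to a range of order $b$, the averages can be enforced to precision $\epsilon$ by about $b/\epsilon$ steps of an accelerated method, however large the values themselves are.

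The reduction of stochastic control to deterministic control with zero-mean penalties on outcomes is the idea of information relaxation (Rogers, 2007; Brown, Smith, & Sun, 2010). Our acceleration uses the regularizer of Sherman (2017) and adapts the linearly convergent regularized box-simplex games of Jambulapati, Jin, Sidford, and Tian (2022) to a domain defined by a network. Linear convergence matters here. Solving the usual linear program to accuracy $\epsilon$ controls only an average of the values, whereas a good greedy policy calls for a small Bellman error of either sign in every state.

## 3 Planning in Time Proportional to the Noise

We first show that our algorithm converges quickly to the minimizer of an auxiliary problem. We then show that this minimizer nearly solves the Bellman equation when the noise is small. Fix a parameter $b\ge0$, and assume $\gamma\ge1/2$ until the proof of Theorem 1.

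### 3.1 A General Convergence Lemma

Add a symbol $\bot$ with $V(\bot)=0$. Each pair $z=(s,a)$ has a set $J_z$ of *slots* $j=(z,s')$: one *outcome slot* for each outcome $s'$, and one *terminal slot* with $s'=\bot$. Write $t_j(V)=V(s')-V(s)$. Each slot has a probability $p_j$ and a width $w_j$:

$$\begin{aligned}
\text{outcome slot:}\quad&p_j=\gamma T(s'|z),& w_j&=\Big\lceil(b+5)\Big(1+\frac1{d_zT(s'|z)}\Big)\Big\rceil,\\
\text{terminal slot:}\quad&p_j=1-\gamma,& w_j&=U:=\lceil3H\rceil.
\end{aligned}$$

Then $E^a(s;V)=R(z)+\sum_{j\in J_z}p_jt_j(V)$.

Set $L=2b+15$ and $c_j=p_jw_j/L$, so that $\sum_{j\in J_z}c_j\le1$ and $c_j\ge1/(NL)$. For a vector $x$ indexed by slots, write $\langle x\rangle_z=\sum_{j\in J_z}c_jx_j$. Products of vectors are entrywise.

Let $\mathcal X$ be the set of vectors $x$ with entries in $[-1,1]$ for which some $V$ satisfies

$$t_j(V)\le w_jx_j\ \text{ in outcome slots},\qquad t_j(V)=w_jx_j\ \text{ in terminal slots}.$$

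The terminal slots determine $V$ as a linear function $V_x$ of $x$, with $|V_x|\le U$. The set $\mathcal X$ is compact and convex, and it contains $0$. Its network structure gives the following lemma, proved in Appendix A.

**Lemma 2.** *Let $0<\alpha_j\le10$, $|\beta_j|\le10$ and $0<\zeta<1$. A point of $\mathcal X$ minimizing $\sum_j(\alpha_jx_j^2+\beta_jx_j)$ to within $\zeta$ can be found deterministically in time $N^{1+o(1)}\operatorname{polylog}(H/\zeta)$.*

Now define

$$\lambda=\frac{\epsilon}{2L(1+16\ln(2NH))},\qquad \mathcal Q=\Big[\frac1{2NH},\,3\Big],$$

$$g_z(x)=\frac{R(z)}L+\langle x+\lambda x^2\rangle_z,\qquad \ell(x)=\frac1{nHL}\sum_sV_x(s).$$

Note that $\lambda\le1/4$, that $|g_z|\le2$ on $\mathcal X$, and that $16\lambda|\ln q|\le1$ for $q\in\mathcal Q$.

Let $\operatorname{clip}$ denote projection onto $\mathcal Q$, and let $\varphi$ be an antiderivative of $u\mapsto\operatorname{clip}(e^{u/(16\lambda)})$. Choose

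$$x^\circ\in\arg\min_{x\in\mathcal X}\Big[\ell(x)+\sum_z\varphi(g_z(x))\Big],\qquad q^\circ_z=\varphi'(g_z(x^\circ)),\qquad V^\circ=V_{x^\circ}.$$

This is a penalized form of the usual linear program: $\ell$ pushes values down, and $\varphi$ penalizes positive Bellman errors. First-order optimality gives

$$\ell(x-x^\circ)+\sum_zq_z^\circ\big\langle(1+2\lambda x^\circ)(x-x^\circ)\big\rangle_z\ge0\qquad\text{for all }x\in\mathcal X.\tag{2}$$

Given a reference point $(\bar x,\bar q)$, Algorithm 1 alternates between two maps:

$$\mathsf Q_z(x)=\operatorname{clip}\exp\left(\frac{16\ln\bar q_z+g_z(x)-\langle x^2-\bar x^2\rangle_z}{16(1+\lambda)}\right),\tag{3}$$

$$\mathsf X(q)=\arg\min_{u\in\mathcal X}\Big[\ell(u)+\sum_z\big\langle q_zu+(1+\lambda)q_zu^2-2\bar q_z\bar xu\big\rangle_z\Big].\tag{4}$$

The problem in Eqn. 4 has the form required by Lemma 2.

**Algorithm 1** Planning by Network Flows.

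1. Set $x\leftarrow0$, and $q_z\leftarrow1$ for all $z$.
2. Repeat $K_1$ times:
   - Set $(\bar x,\bar q)\leftarrow(x,q)$.
   - Repeat $K_2$ times: $x\leftarrow\mathsf X(\mathsf Q(x))$, solving Eqn. 4 to within $\zeta$.
   - Set $q\leftarrow\mathsf Q(x)$.
3. Return $V_x$.

**Lemma 3.** *Let $\Pi=NHL/\epsilon$. There are choices $K_1=O(\lambda^{-1}\log\Pi)$, $K_2=O(\log\Pi)$ and $\zeta=\Pi^{-O(1)}$ for which Algorithm 1 returns $V$ with $\|V-V^\circ\|_\infty\le\epsilon/4$. No assumption on the noise is needed.*

The inner loop computes one proximal step, and each such step shrinks a suitable distance to $(x^\circ,q^\circ)$ by a factor $1+\lambda/2$. The horizon enters $\lambda$ only through a logarithm.

*Proof.* We analyze the two loops with exact computation and then account for the errors.

*The inner loop.* Fix $(\bar x,\bar q)$ and put $\|x\|^2=\sum_z\bar q_z\langle x^2\rangle_z$. Take $x,x'\in\mathcal X$, and let $q=\mathsf Q(x)$, $q'=\mathsf Q(x')$, $u=\mathsf X(q)$ and $u'=\mathsf X(q')$.

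By Eqn. 3, $|\ln(q_z/\bar q_z)|\le(1+2+1)/16=1/4$, and likewise for $q'$. The function $v\mapsto v-(1-\lambda)v^2$ is $3$-Lipschitz on $[-1,1]$, so

$$|q_z-q_z'|\le\tfrac3{16}e^{1/4}\,\bar q_z\langle(x-x')^2\rangle_z^{1/2}.$$

Adding the optimality conditions for $u$ and $u'$ gives

$$\begin{aligned}
2(1+\lambda)\sum_zq_z\langle(u-u')^2\rangle_z&\le\sum_z(q'_z-q_z)\big\langle(1+2(1+\lambda)u')(u-u')\big\rangle_z\\
&\le3(1+\lambda)\sum_z|q_z-q'_z|\,\langle(u-u')^2\rangle_z^{1/2}.
\end{aligned}$$

By Cauchy–Schwarz, $\|u-u'\|\le\frac9{32}e^{1/2}\|x-x'\|\le\frac12\|x-x'\|$. Thus $\mathsf X\circ\mathsf Q$ has a unique fixed point $x$. Call $\omega=(x,q)$, with $q=\mathsf Q(x)$, the *exact successor* of $\bar\omega=(\bar x,\bar q)$.

*The outer loop.* Define

$$r(\omega)=\sum_z\big[q_z\langle x^2\rangle_z+16(q_z\ln q_z-q_z)\big],$$

$$F(\omega)=\Big(\nabla\ell+\sum_zq_z\nabla g_z(x),\ \ \big(16\lambda\ln q_z-g_z(x)\big)_z\Big).$$

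Call $\omega'=(x',q')$ feasible if $x'\in\mathcal X$ and every $q'_z\in\mathcal Q$. Eqns. 3 and 4 say that the exact successor satisfies

$$\big(F(\omega)+\nabla r(\omega)-\nabla r(\bar\omega)\big)\cdot(\omega'-\omega)\ge0\qquad\text{for all feasible }\omega'.\tag{5}$$

Similarly, Eqn. 2 and the definition of $q^\circ$ say that $\omega^\circ=(x^\circ,q^\circ)$ satisfies $F(\omega^\circ)\cdot(\omega'-\omega^\circ)\ge0$.

For any two feasible points, let $B(\omega',\omega)=r(\omega')-r(\omega)-\nabla r(\omega)\cdot(\omega'-\omega)$ and $\delta_z=\langle(x'-x)^2\rangle_z^{1/2}\le2$. Expanding gives

$$B(\omega',\omega)=\sum_z\Big[q'_z\delta_z^2+2(q'_z-q_z)\langle x(x'-x)\rangle_z+16\operatorname{KL}(q'_z,q_z)\Big],$$

where $\operatorname{KL}(v,v')=v\ln(v/v')-v+v'$. The middle term has absolute value at most $2|q'_z-q_z|\delta_z$. We bound $B$ from both sides.

Put $h_z=|\sqrt{q'_z}-\sqrt{q_z}|$. The inequality $\ln v\le v-1$, applied to $v=\sqrt{q_z/q'_z}$, gives $\operatorname{KL}(q'_z,q_z)\ge h_z^2$. Also,

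$$2|q'_z-q_z|\delta_z\le4h_z\sqrt{q'_z}\,\delta_z+4h_z^2\le\tfrac12q'_z\delta_z^2+12h_z^2.$$

Therefore

$$B(\omega',\omega)\ge\tfrac12\sum_zq'_z\delta_z^2\ge0.\tag{6}$$

Next put $\theta_z=(q_z-q'_z)\ln(q_z/q'_z)$. This is at least $\operatorname{KL}(q'_z,q_z)$ and at least $(q_z-q'_z)^2/(q_z+q'_z)$. In particular, $2|q'_z-q_z|\delta_z\le(q_z+q'_z)\delta_z^2+\theta_z$. In the product below, the terms free of $\lambda$ cancel, and we obtain

$$\big(F(\omega)-F(\omega')\big)\cdot(\omega-\omega')=\lambda\sum_z\big[(q_z+q'_z)\delta_z^2+16\theta_z\big]\ge\frac\lambda2B(\omega',\omega).\tag{7}$$

Now let $\omega$ be the exact successor of $\bar\omega$. Eqn. 7, the inequality for $\omega^\circ$, and Eqn. 5 give

$$\begin{aligned}
\tfrac\lambda2B(\omega^\circ,\omega)&\le F(\omega)\cdot(\omega-\omega^\circ)\le\big(\nabla r(\omega)-\nabla r(\bar\omega)\big)\cdot(\omega^\circ-\omega)\\
&=B(\omega^\circ,\bar\omega)-B(\omega^\circ,\omega)-B(\omega,\bar\omega).
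\end{aligned}$$

By Eqn. 6, it follows that $B(\omega^\circ,\omega)\le B(\omega^\circ,\bar\omega)/(1+\lambda/2)$.

*Errors.* All computed points are feasible. The objective in Eqn. 4 exceeds its minimum by at least $\frac12\|u-\mathsf X(q)\|^2$, so each inner step errs by at most $\sqrt{2\zeta}$. The diameter of $\mathcal X$ is at most $\sqrt{12N}$. The inner loop therefore ends within $2^{-K_2}\sqrt{12N}+2\sqrt{2\zeta}$ of its fixed point.

The quantities $1/c_j$, $1/q_z$, $1/\lambda$ and $U$ are at most $\Pi^{O(1)}$. Hence $\|\cdot\|$ is within a factor $\Pi^{O(1)}$ of the maximum norm, and both $\mathsf Q$ and $B(\omega^\circ,\cdot)$ are $\Pi^{O(1)}$-Lipschitz. If $B_k$ is the value of $B(\omega^\circ,\cdot)$ after $k$ outer steps, then $B_0=O(N)$ and

$$B_{k+1}\le\frac{B_k}{1+\lambda/2}+\Pi^{O(1)}\big(2^{-K_2}+\sqrt\zeta\big).$$

With suitable constants, the stated parameters make $B_{K_1}$ smaller than any prescribed inverse power of $\Pi$. Eqn. 6, applied to the terminal slots, gives $\|V-V^\circ\|_\infty\le\Pi^{O(1)}\sqrt{B_{K_1}}\le\epsilon/4$. □

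### 3.2 Convergence to an Approximate Solution

It remains to identify $V^\circ$. Put $\eta=\epsilon/2$, and define the *clipped Bellman error*

$$\bar E_z=R(z)+\sum_{j\in J_z}p_j\max\{t_j(V^\circ),-w_j\}\ \ge\ E^a(s;V^\circ).$$

Clipping has no effect in terminal slots, since $|V^\circ|\le U$. Call a state $s$ *blocked* if $t_j(V^\circ)=w_j$ for some slot of some pair $(s,a)$.

**Lemma 4.** *Every pair has $\bar E_z\le\eta$. Every state $s$ that is not blocked has $\max_a\bar E_{(s,a)}\ge-\eta$.*

*Proof.* We apply Eqn. 2 to three perturbations of $x^\circ$, using $\frac12\le1+2\lambda x_j^\circ\le\frac32$.

First, Eqn. 2 forbids a feasible decrease of a single outcome coordinate. Hence $w_jx_j^\circ=\max\{t_j(V^\circ),-w_j\}$ in every slot, and

$$\bar E_z\le Lg_z(x^\circ)\le\bar E_z+L\lambda.\tag{8}$$

Second, suppose $s$ is not blocked. Lower $V^\circ(s)$ by a small $\delta>0$, and raise $x_j^\circ$ by $\delta/w_j$ in every slot of every pair at $s$. The result lies in $\mathcal X$, because the differences $t_j$ leading into $s$ from other states only decrease. Eqn. 2 gives $\frac32\sum_aq^\circ_{(s,a)}\ge1/(nH)$. Some pair $z$ at $s$ therefore has $q_z^\circ\ge2/(3NH)>\min\mathcal Q$. For that pair, $g_z(x^\circ)\ge-16\lambda\ln(2NH)$, and Eqn. 8 gives $\bar E_z\ge-\eta$.

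It follows that $V^\circ<U$ everywhere. Indeed, a state with value $U$ would not be blocked, yet all its pairs would have $\bar E_z\le1-U/H\le-2$.

Third, raise all values by a small $\delta>0$. This lowers each terminal coordinate by $\delta/U$ and leaves the other coordinates unchanged. Eqn. 2 gives $\sum_zq_z^\circ\le2<\max\mathcal Q$. Hence $g_z(x^\circ)\le16\lambda\ln2$ for every $z$, and Eqn. 8 gives $\bar E_z\le\eta$. □

Define

$$\xi(s)=\max\big\{-\eta,\ \max_a\bar E_{(s,a)}\big\}.$$

Then $|\xi|\le\eta$ and $E(\cdot;V^\circ)\le\xi$, which bounds $V^\circ$ from below through Eqn. 1. The next lemma bounds it from above. The noise assumption concerns only the function with which $V^\circ$ is compared.

**Lemma 5.** *If $\nu(W)\le b$ and $-\eta\le E(s;W)\le\xi(s)$ for all $s$, then $V^\circ\le W$.*

*Proof.* Suppose $V^\circ-W$ has a positive maximum, attained at $s$. Since $\eta\le1/2$, the function $W$ takes values in $[-H/2,3H/2]$. For each pair $z=(s,a)$ and each of its outcome slots $j=(z,s')$, put

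$$m_z=\xi(s)-R(z)+(1-\gamma)W(s),\qquad y_j=W(s')-T_zW+m_z/\gamma.$$

We have $|m_z|\le2$, so $\nu(W)\le b$ and $\gamma\ge1/2$ imply $|y_j|<w_j$. Summing over outcome slots gives $\sum_jp_jy_j=m_z$.

The inequality $E^a(s;W)\le\xi(s)$ reads $\gamma(T_zW-W(s))\le m_z$. Together with the choice of $s$, it yields

$$t_j(V^\circ)\le t_j(W)\le y_j<w_j.$$

In terminal slots, $t_j(V^\circ)=-V^\circ(s)<-W(s)<U$. Thus $s$ is not blocked, and Lemma 4 shows that $\xi(s)=\bar E_z$ for some pair $z$ at $s$. But $\max\{t_j(V^\circ),-w_j\}\le y_j$ in every outcome slot, so

$$\bar E_z\le R(z)-(1-\gamma)V^\circ(s)+m_z=\xi(s)-(1-\gamma)\big(V^\circ(s)-W(s)\big)<\xi(s).$$

This is a contradiction. □

**Theorem 1.** *There is a deterministic algorithm that, given a discounted MDP with rewards in $[0,1]$, an accuracy $\epsilon\in(0,1]$ and a number $b\ge0$, runs in time*

$$N^{1+o(1)}\cdot\frac{1+b}\epsilon\cdot\operatorname{polylog}(H/\epsilon)$$

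*and returns a value function $V$ with the following properties.*

1. *If $b\ge\nu_0$, then $\|V-V^*\|_\infty\le\epsilon H$.*
2. *If $b\ge\nu_\epsilon$, then $|E(s;V)|\le\epsilon$ in every state, and the greedy policy is $2\epsilon H$-optimal from every state.*

*The conclusion of part 2 can be obtained without knowing a bound on the noise, in the time above with $b=\nu_\epsilon$.*

*Proof.* If $\gamma<1/2$, then $O(\log(2/\epsilon))$ sweeps of value iteration suffice. Otherwise, replace $b$ by $\min\{b,3H\}$, which preserves both hypotheses by Lemma 1, and run Algorithm 1. It makes $O((1+b)\epsilon^{-1}\log^3\Pi)$ calls to Lemma 2, with $O(N)$ further operations per call. This gives the running time.

For part 1, $E(\cdot;V^\circ)\le\eta$ and Eqn. 1 give $V^\circ\ge V^*-\eta H$. The function $W=V^*+\eta H$ has Bellman error $-\eta$ and noise $\nu_0$, so Lemma 5 gives $V^\circ\le V^*+\eta H$. By Lemma 3, $\|V-V^*\|_\infty\le\eta H+\epsilon/4\le\epsilon H$.

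For part 2, let $W$ be the optimal value function for the rewards $R(s,a)-\xi(s)$. In the original MDP, $E(\cdot;W)=\xi$. Thus $W$ is an $\epsilon$-solution, and $\nu(W)\le b$. Lemma 5 gives $V^\circ\le W$, while Eqn. 1 gives $V^\circ\ge W$. Hence $|E(s;V^\circ)|=|\xi(s)|\le\epsilon/2$. Bellman errors are $2$-Lipschitz in the maximum norm, so Lemma 3 shows that $V$ is an $\epsilon$-solution.

Whether $V$ is an $\epsilon$-solution can be tested in time $O(N)$. Trying $b=1,2,4,\dots$ until the test succeeds proves the last claim. □

For example, suppose every action has a bounded number of outcomes, and $\sigma$ is a known bound on the one-step standard deviation of $V^*$. By Lemma 1 and part 1, the optimal values can be found to any constant relative accuracy in time $N^{1+o(1)}(1+\sigma)\operatorname{polylog}H$.

## 4 Applications to Undiscounted Problems

Because the horizon enters only through logarithms, we can afford to make it very long. This gives a bound for average reward in which neither the global diameter nor a mixing time appears. An MDP is *communicating* if every state can be reached from every other under some policy.

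**Corollary 1.** *In a communicating MDP with rewards in $[0,1]$ and local diameter $D$, a policy whose long-run average reward is within $4\epsilon$ of optimal from every state can be found deterministically in time*

$$N^{1+o(1)}\cdot\frac{1+D}\epsilon\cdot\operatorname{polylog}\frac{2+D}\epsilon.$$

*The algorithm need not know $D$. For slippery mazes and constant $\epsilon$, the time is $n^{1+o(1)}$.*

*Proof.* For $D'=1,2,4,\dots$, apply Theorem 1 with $b=3D'$ and $H=2n(1+D')/\epsilon$. Stop when $V$ is an $\epsilon$-solution and $\max V-\min V\le\frac32\epsilon H$.

If $s'$ is an outcome of an action at $s$, then $\operatorname{dist}(s,s')\le1+D$. Hence all distances are at most $n(1+D)$. By Lemma 1, both tests succeed once $D'\ge D$.

Let $\rho=\min V/H$. The quantity

$$R(z)+T_zV-V(s)=E^a(s;V)+T_zV/H$$

is at most $\rho+\frac52\epsilon$ for every action and at least $\rho-\epsilon$ for the greedy action. Summing along a trajectory shows that every policy has average reward at most $\rho+\frac52\epsilon$, and that the greedy policy has at least $\rho-\epsilon$. □

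When the task is to reach a goal, the obstacle in Example 3 disappears and flows are unnecessary. Let $C^*(s)$ be the least expected number of steps from $s$ to an absorbing goal.

In Algorithm 2, each state is waiting, active or retired. After round $k$, all waiting states share the implicit estimate $C(s)=k/2$. The priority of a waiting state is

$$\operatorname{key}(s)=\min_a\frac{\frac12+\sum_{s'\text{ not waiting}}T(s'|s,a)\,C(s')}{\sum_{s'\text{ not waiting}}T(s'|s,a)},$$

where a zero denominator gives $\infty$. Small keys come first, as in Dijkstra's algorithm. Priorities that use values, rather than Bellman errors alone, were proposed by McMahan and Gordon (2005) and by Wingate and Seppi (2005).

**Algorithm 2** Prioritized Sweeping with $\tau$ Backups per State.

1. Retire the goal with estimate $0$. All other states are waiting.
2. In round $k+1$, for $k=0,1,\dots$, until all states are retired:
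   - Activate every waiting state whose key after round $k$ is less than $k/2$.
   - Back up all active states using the estimates from round $k$: $C(s)\leftarrow1+\min_aT_{(s,a)}C$.
   - Retire every state that has had $\tau$ backups.

**Theorem 2.** *Suppose $C^*$ is finite, and a number $b\ge1$ is given such that $|C^*(s')-T_zC^*|\le b$ for every outcome $s'$ of every pair $z$. For a suitable $\tau=O(b^2\log(2nb/\epsilon))$, Algorithm 2 returns $C$ with $C^*-\epsilon\le C\le C^*$ in time $O(\tau N\log(2N))$.*

The proof is in Appendix B. In a slippery maze with a goal one may take $b=6$, so each state is backed up $O(\log(2n/\epsilon))$ times. Synchronous value iteration started from zero needs at least $\max_sC^*(s)-\epsilon$ sweeps, which can be of order $n$.

## A Proof of Lemma 2

The reduction uses classical tools: piecewise-linear approximation of separable convex costs (Hochbaum & Shanthikumar, 1990) and the duality between potentials and flows (Ahuja, Hochbaum, & Orlin, 2003).

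*Eliminating $x$.* Fix $V$. A terminal coordinate equals $t_j(V)/U$. The best outcome coordinate is the projection of $-\beta_j/(2\alpha_j)$ onto $[\max\{-1,t_j(V)/w_j\},1]$. We must therefore minimize

$$f(V)=\sum_jf_j(t_j(V))\qquad\text{subject to }t_j(V)\in I_j.$$

Here $I_j=[-U,U]$ in terminal slots and $I_j=[-2U,\min\{w_j,2U\}]$ in outcome slots. There are at most $2N$ slots. Each $f_j$ is convex, since partial minimization preserves convexity. It is also $30$-Lipschitz and can be evaluated in constant time.

*Halving the gap.* Let $\kappa$ be the largest power of $1/2$ with $4N(30+8U)\kappa\le\zeta/2$. Starting from $V=0$, we maintain a feasible $V$ whose entries are multiples of $\kappa$.

Put $e_j(v)=f_j(t_j(V)+v)-f_j(t_j(V))$ on the interval $I_j-t_j(V)$. Let $\hat e_j$ interpolate $e_j$ linearly between $0$, the two endpoints, and all points $\pm2^i\kappa$, $i\ge0$, in the interval. Then $\hat e_j$ is convex, has $O(\log(U/\kappa))$ pieces, and satisfies

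$$e_j\le\hat e_j,\qquad \hat e_j(v/2)\le\tfrac12e_j(v)+30\kappa.\tag{9}$$

For $|v|<\kappa$, the second inequality follows from the Lipschitz bound. Otherwise some breakpoint $v'$ lies between $v/2$ and $v$, and convexity gives $\hat e_j(v/2)\le\frac v{2v'}e_j(v')\le\frac12e_j(v)$.

Round the slopes of $\hat e_j$ down to multiples of $\kappa$, keeping its value at $0$. This preserves convexity and changes the function by at most $4U\kappa$. Let $\Delta$ minimize the rounded version of $\sum_j\hat e_j(t_j(\Delta))$, and let $V^\dagger$ minimize $f$. Comparing $\Delta$ with $(V^\dagger-V)/2$ and using Eqn. 9 gives

$$f(V+\Delta)-f(V^\dagger)\le\tfrac12\big(f(V)-f(V^\dagger)\big)+2N(30+8U)\kappa.$$

The initial gap is $O(NU)$, so $O(\log(NH/\zeta))$ such steps reduce it to at most $\zeta$.

*Computing $\Delta$.* Measure positions and slopes in units of $\kappa$, so that all breakpoints and slopes are integers. Up to a constant, a convex piecewise-linear function on an interval is a sum of terms $u\max\{0,\pm v-c\}$ with $u\ge0$. There is one term per interior breakpoint and one for the initial slope, and two terms with $u=\infty$ enforce the interval. The problem thus takes the form

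$$\min_\Delta\sum_{\text{arcs }(i,i')}u_{ii'}\max\{0,\Delta(i')-\Delta(i)-c_{ii'}\}$$

on a multigraph with vertex set $S\cup\{\bot\}$. It is the linear-programming dual of the minimum-cost circulation problem with capacities $u$ and costs $c$.

Arcs of infinite capacity have nonnegative cost, because $\Delta=0$ is feasible. Some optimal circulation therefore sends at most the sum of the finite capacities through any arc, and the Flow Theorem can be applied with that bound.

Now restore the infinite capacities. The residual graph of the optimal circulation has no negative cycle. Add a source with zero-cost arcs to all vertices. By complementary slackness, the distances from this source, shifted so that $\Delta(\bot)=0$, form an optimal integral $\Delta$.

A second minimum-cost flow finds these distances. Send one unit from the source to each vertex, with capacity $n+1$ on every arc. A shortest-path tree is feasible, so an optimal flow uses only arcs on shortest paths. A search through its support then gives all distances.

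Each flow instance has $O(N\log(NH/\zeta))$ arcs and integer data of size at most $(NH/\zeta)^{O(1)}$. The Flow Theorem gives the claimed time. □

## B Proof of Theorem 2

Let $C_k$ be the estimates after round $k$, with $C_0=0$. By the definition of the key, a waiting state is activated in round $k+1$ exactly when

$$1+\min_aT_{(s,a)}C_k<(k+1)/2.\tag{10}$$

A state that keeps waiting therefore receives an estimate no larger than its backup. By induction, $C_k\le C^*$.

From any state, an optimal policy can reach the goal along a path of at most $n-1$ transitions, each lowering $C^*$ by at most $1+b$. Hence $C^*\le2(n-1)b$, and the algorithm stops within $4nb+\tau$ rounds. Set

$$\tau=\big\lceil3+2b^2\ln(4b^4/\delta)\big\rceil,$$

where $\delta$ is the largest power of $1/2$ with $(4nb+\tau)\delta\le\epsilon/4$. Then $\tau=O(b^2\log(2nb/\epsilon))$.

For a lower bound on $C_k$, let $\psi(u)=b^2\ln(1+e^{u/b^2})$ and

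$$G_k=C^*-\psi(C^*-k/2)=k/2-\psi(k/2-C^*)\ \le\ \min\{C^*,k/2\}.$$

If $Y$ has mean zero and $|Y|\le b$, then Jensen's inequality and Hoeffding's lemma give $\mathbb E\,\psi(u+Y)\le\psi(u+\frac12)$. Apply this to each expression for $G_k$, using $T_zC^*\ge C^*(s)-1$ and $0\le\psi'\le1$. For every pair $z$ at a non-goal state $s$, we obtain

$$1+T_zG_k\ge G_{k+1}(s),\qquad T_zG_k\ge\frac k2-\psi\Big(\frac k2-C^*(s)+\frac32\Big).\tag{11}$$

We show by induction that $C_k\ge G_k-k\delta$. This holds at the goal and at waiting states because $G_k\le\min\{C^*,k/2\}$. A backup preserves it by the first inequality in Eqn. 11.

It remains to consider a retired state $s$, activated in round $k+1$. Eqns. 10 and 11 and the induction hypothesis give

$$\psi\Big(\frac k2-C^*(s)+\frac32\Big)>\frac12-k\delta\ge\frac14.$$

Since $\psi(u)\le b^2e^{u/b^2}$, this implies $C^*(s)-k/2<\frac32+b^2\ln(4b^2)$. The choice of $\tau$ then gives $G_{k+\tau}(s)\ge C^*(s)-\delta$. The state retires in round $k+\tau$ with an estimate of at least $C^*(s)-(k+\tau+1)\delta$, which satisfies the claim in every later round. This completes the induction, and it also shows that all final estimates are at least $C^*-\epsilon$.

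For the running time, store the numerator and denominator of the key for each pair, and keep the pairs of waiting states in a heap. Each backup or activation changes one entry per incoming transition. Every transition is therefore handled $O(\tau)$ times, at cost $O(\log(2N))$ each. □
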